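# How Many Static Dependencies Does a Temporal Graph Functional Dependency Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Temporal graph functional dependencies (TGFDs) compare pattern matches that are between $p$ and $q$ time units apart. They were motivated in part by the claim, made without proof, that simulating them with static graph functional dependencies (GFDs) over time attributes takes too many rules. This paper determines the number of rules, up to a factor that depends only on the number $k$ of nodes and edges in the pattern. Each stored node or edge may carry any attributes computed from its own record, and the graph has $T\ge 2q$ snapshots. Let $w=q-p+1$. (1) A generic TGFD costs $\Theta(\log 2w)$ GFDs if the graph is stored by snapshots, and $\Theta(\log^{2k-1}T)$ if it is stored with validity periods. For $k\ge2$, it costs $\Theta(wT)$ if records carry arbitrary sets of timestamps. (2) The other nontrivial TGFDs form two explicit classes, for which we also give tight bounds. (3) For fixed $K$, writing a $K$-way interval intersection join as a union of equi-joins, with at most $r$ rows per interval in each, takes $\Omega(\log^{K-1}T/r^{K/2})$ joins. This is tight for $r=1$, and for even $K$ and $r\le\log_2T$.

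**Index Terms**—temporal graph functional dependencies, succinctness, intersection joins

## I. Introduction

Graph dependencies detect errors by combining a pattern with a condition on attribute values. GFDs [2] do so on a static graph, using only equality literals. Alipourlangouri, Mansfield, Chiang and Wu [1] introduced TGFDs, which add a window $(p,q)$ and constrain pairs of matches whose distance in time lies in that window.

One could try to avoid the new formalism by putting time into attributes and keeping a GFD engine. The introduction of [1] dismisses this option because the number of GFDs would be "excessive". It gives no bound, and the obvious translation is not the best one.

**Example 1:** The dosage rule of [1] compares infusions that are 30 to 120 minutes apart. Suppose that every record has one timestamp $t$. We can store $t+30,\dots,t+120$ as attributes and test the 91 lags separately. We can instead cut $[t+30,t+120]$ into aligned blocks of lengths $1,2,\dots,64$, with at most two of each length. Then 14 equality tests suffice. Now suppose that the diagnosis, the medication and the dosage each have their own validity period. A rule must also verify that the parts of each match existed at the same moment, and it is no longer clear how many rules are needed. □

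This raises three questions. (1) How many GFDs does one TGFD cost under the best choice of time attributes? (2) How does the cost depend on the way the graph is stored? (3) Which TGFDs are cheaper than the rest?

**Contributions.** We answer these questions for patterns of fixed size $k$, timelines of length $T\ge2q$, and attributes computed record by record.

(1) We define static translations and divide the nontrivial TGFDs into three classes. We determine the cost of each class for every bound on the length of validity periods and, when $k\ge2$, for arbitrary sets of timestamps (Section II). In this model the claim of [1] fails for snapshot storage. For sets of timestamps it holds in a strong form, since enumerating the timestamps is optimal. For periods the cost is polylogarithmic, and we find the exact exponent.

(2) We construct translations that attain these costs (Section III).

(3) We prove the matching lower bounds, which are the main technical content. They hold for GFDs of any size and for any number of attributes. For periods, the proof tests the rules against a product of discrete Hilbert kernels arranged along a tree (Section IV).

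(4) We apply the method to the rewriting of intersection joins into equi-joins, previously understood up to polylogarithmic factors [3]. We prove a trade-off between the number of joins and the replication of tuples (Section V).

## II. Static Translations of TGFDs

Intervals are sets of consecutive integers. We write $\lambda(n)=1+\lfloor\log_2n\rfloor$, so that $\lambda(mn)=\Theta(\lambda(m)+\lambda(n))$. Until Section V, hidden constants depend only on $k$.

### A. GFDs and TGFDs

A *match* of a pattern in a graph is an injective map on nodes that preserves edges and labels. A wildcard matches any label. A *literal* has the form $u.A=c$ or $u.A=u'.A'$, and is false if it mentions a missing attribute.

**GFDs [2].** A GFD consists of a pattern, possibly disconnected, and an implication $X\to Y$ between finite sets of literals. A graph satisfies it if every match that satisfies $X$ also satisfies $Y$.

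**TGFDs [1].** A temporal graph is a sequence $G_1,\dots,G_T$ of graphs on a common node set. A TGFD is a triple $\sigma=(Q,(p,q),X\to Y)$, where $Q$ is a connected pattern and $0\le p\le q$. We call the nodes and edges of $Q$ its *elements*. Let $k$ be their number, and let $w=q-p+1$. Two times $i,j$ are *admissible* if $p\le|i-j|\le q$.

Let $h$ and $h'$ be matches of $Q$ in $G_i$ and $G_j$, not necessarily distinct. The pair satisfies $u.A=c$ if both matches do. It satisfies $u.A=u'.A'$ if $h(u).A$ in $G_i$ equals $h'(u').A'$ in $G_j$. It is a *violation* if $i,j$ are admissible and the pair satisfies $X$ but not $Y$. As in the validation problem of [1], a temporal graph satisfies $\sigma$ if it has no violation.

### B. Stores and Translations

**Stores.** A *store* is a finite set of records. A node record consists of a node, a label, an attribute tuple and a *lifetime*, which is a nonempty subset of $[1,T]$. An edge record consists of an ordered pair of nodes, a label and a lifetime. Records of the same node, or of the same pair, have disjoint lifetimes.

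The snapshot $G_t$ consists of the records alive at time $t$. A node without a live record gets a reserved label that nothing matches, not even a wildcard. For patterns without wildcards, this is just an unused label in the model of [1].

In a *$D$-period store*, every lifetime is an interval of at most $D$ timestamps. Thus $D=1$ is storage by snapshots, and $D=T$ is storage by unrestricted validity periods. In a *history store*, lifetimes are arbitrary.

**The static graph.** We view a store as a static graph with one vertex for each record and one *anchor* for each node. Anchors have a reserved label and no attributes. A record vertex has the label of its record. A node record has an edge labelled *of* to its anchor. An edge record has an edge labelled *src* from its first anchor and an edge labelled *tgt* to its second.

Expanding $Q$ in the same way gives a pattern $\hat Q$, whose matches we call *instances*. An instance selects one record for each element of $Q$, and is *alive* when all $k$ records are. The matches of $Q$ in $G_t$ correspond exactly to the instances alive at $t$.

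**Definition 1 (Translation):** An *annotation* is any function that maps a record to a finite attribute tuple for its vertex. A *translation* of $\sigma$ for a class of stores is an annotation together with a set $\Gamma$ of GFDs. For every store in the class, the annotated static graph must satisfy $\Gamma$ if and only if the temporal graph satisfies $\sigma$. The least possible $|\Gamma|$ is denoted $\mathrm{cost}_D(\sigma,T)$ for $D$-period stores and $\mathrm{cost}_*(\sigma,T)$ for history stores. □

The annotation and $\Gamma$ may depend on $\sigma$, $T$ and $D$. The annotation sees only one record at a time. Some such restriction is necessary, since an annotation that saw the whole store could simply flag the violations.

### C. Classes of TGFDs and Their Cost

A *valuation* $a$ assigns an attribute tuple to each node of $Q$. Literals are evaluated on pairs of valuations as they are on pairs of matches. An automorphism of $Q$ must preserve labels, with the wildcard treated as a label.

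Valuations $a$ and $b$ *clash* if, for some automorphisms $\pi,\pi'$, one of the pairs $(a\circ\pi,b\circ\pi')$ and $(b\circ\pi',a\circ\pi)$ satisfies $X$ but not $Y$. A valuation is *bad* if it clashes with itself. The two valuations of a violation always clash. So if no valuations clash, $\sigma$ costs nothing, and we call it *trivial*.

**Definition 2:** A nontrivial TGFD is

- *local* if $p=0$ and every clashing pair contains a bad valuation;
- *exclusive* if $p>0$ and both members of every clashing pair are bad;
- *generic* otherwise. □

**Example 2:** Suppose that all literals have the form $u.A=u.A$, as in the case study of [1]. If $Y\not\subseteq X$ and $Q$ has no nontrivial automorphism, then $\sigma$ is generic. The dosage rule is also generic, because a 50mg valuation clashes with a 100mg valuation that is not bad. With the window $(0,120)$ it would be local. The rule $\{u.\mathit{id}=u.\mathit{id},\,u.\mathit{dosed}=1\}\to\{u.\mathit{dosed}=0\}$ with $p>0$ forbids two doses at admissible times, and is exclusive. □

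**Theorem 1:** *Let $\sigma$ be nontrivial, $T\ge2q$ and $1\le D\le T$. Then*

$$
\mathrm{cost}_D(\sigma,T)=
\begin{cases}
\Theta\big(\lambda(D)^{k-1}\big)&\text{if $\sigma$ is local,}\\
\Theta\big(\lambda(D)^{2k-2}\,\lambda(w\min\{p,D\})\big)&\text{if $\sigma$ is exclusive,}\\
\Theta\big(\lambda(D)^{2k-2}\,\lambda(wD)\big)&\text{if $\sigma$ is generic.}
\end{cases}
$$

**Theorem 2:** *Let $\sigma$ be nontrivial, $T\ge2q$ and $k\ge2$. Then $\mathrm{cost}_*(\sigma,T)$ is $\Theta(T)$ if $\sigma$ is local, and $\Theta(wT)$ otherwise.*

For a generic TGFD, the cost on snapshots is therefore $\Theta(\lambda(w))$, whatever the length of the timeline. On unrestricted periods it is $\Theta(\lambda(T)^{2k-1})$, whatever the window.

In the proofs, $D'$ denotes $\min\{p,D\}$ if $\sigma$ is exclusive, and $D$ otherwise.

## III. Constructing Translations

### A. From Tests to GFDs

Our annotations keep the data attributes and add attributes computed from the lifetime. A *test* is a conjunction of literals over the added attributes of an ordered pair of instances. A *pair test* applies to all pairs. A *solo test* applies only to pairs whose two instances use the same $k$ records.

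A test is *sound* if any two instances that pass it are alive at admissible times. A family of tests is *complete* if, in every store of the class that violates $\sigma$, some pair of instances satisfies $X$, fails $Y$ and passes a test.

**Lemma 1:** *A complete family of $m$ sound tests gives a translation with $O(m)$ GFDs.*

*Proof:* Two instances can overlap in $O(1)$ ways. For each overlap that can occur, glue two copies of $\hat Q$ accordingly, keeping the more specific label at each merged vertex. The matches of the glued patterns are exactly the pairs of instances.

For each test and each glued pattern to which it applies, write one GFD. Its premise is the test together with $X$, and its conclusion is $Y$. Here a constant literal of $\sigma$ is imposed on both copies, and a variable literal compares the first copy with the second. By soundness, a violation of such a GFD yields a violation of $\sigma$. Completeness gives the converse. □

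A *block* of level $l$ is an interval $[m2^l,(m+1)2^l-1]$ with $m\in\mathbb Z$. We use the standard segment tree decomposition, as in [3]. An interval of at most $n$ integers is partitioned by the maximal blocks that it contains. At most two of these have the same level, since the middle one of three would not be maximal. We can therefore place them in $2\lambda(n)$ *slots*, two for each level. Some slots may be empty.

**Lemma 2:** *Suppose that one record determines an integer $t$, and another determines an interval $I$ of at most $n$ integers. Under a suitable annotation, $t\in I$ is a disjunction of $2\lambda(n)$ literals.*

*Proof:* The first record stores the block containing $t$ at each level. The second stores the block of $I$ in each nonempty slot. For each slot, compare its block with the block of $t$ at the same level. □

### B. Upper Bounds in Theorem 1

**Solo tests.** Let the records of an instance have lifetimes $[s_v,e_v]$. The instance is alive at two times exactly $p$ apart if and only if some record $u$ satisfies $s_u\in[s_v,e_v-p]$ for all $v$. The condition for $v=u$ is stored as a flag. Expanding the other $k-1$ conditions by Lemma 2 gives $k(2\lambda(D))^{k-1}$ sound solo tests.

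These tests detect any instance that has a bad valuation and is alive at two times $p$ apart. Indeed, composing the instance with suitable automorphisms gives a pair on the same records that satisfies $X$ but not $Y$.

**Pair tests.** Choose $[\alpha,\beta]\in\{[p,q],[-q,-p]\}$. Choose a record $u$ of the first instance and a record $v$ of the second, with start times $s$ and $s'$. Define times $i,j$ in one of three ways.

- (A) Set $i=s$ and $j=s'$. Require $j\in[i+\alpha,i+\beta]$.
- (B) Set $i=s$ and $j=s+\alpha$. Require $j$ to be among the first $D'$ timestamps of $v$.
- (C) Set $j=s'$ and $i=s'-\beta$. Require $i$ to be among the first $D'$ timestamps of $u$.

In each case, also require the other $k-1$ records of the first instance to be alive at $i$, and the other $k-1$ records of the second to be alive at $j$. Each of $i$ and $j$ is determined by one record, so Lemma 2 expands these conditions into

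$$2k^2\,(2\lambda(D))^{2k-2}\,\big(2\lambda(w)+4\lambda(D')\big)$$

tests. All of them are sound.

We claim that two instances pass one of these tests if they are alive at admissible times and their lifetimes $I,J$ have at most $D'$ timestamps each. Choose $u,v$ with $s=\min I$ and $s'=\min J$. Fix a choice of $[\alpha,\beta]$ for which some $(i,j)\in I\times J$ has $j-i\in[\alpha,\beta]$, and take such a pair with $i+j$ least.

We cannot have both $i>s$ and $j>s'$, since then both could be decreased. If $i=s$ and $j=s'$, case (A) applies. If only $j>s'$, minimality forces $j-i=\alpha$, and (B) applies. If only $i>s$, it forces $j-i=\beta$, and (C) applies. This proves the claim.

**Completeness.** If $\sigma$ is generic, then $D'=D$ and the pair tests are complete. If $\sigma$ is local, every violation contains a live instance with a bad valuation. Since $p=0$, the solo tests are complete.

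If $\sigma$ is exclusive, we use both families. The pair tests can miss a violation only if one of its instances lives for more than $p$ timestamps. That instance has a bad valuation, so a solo test detects it. Lemma 1 now gives the three upper bounds. □

### C. Upper Bounds in Theorem 2

Give each record $T$ flags that say when it is alive. For each admissible $(i,j)$, one pair test checks that the first instance is alive at $i$ and the second at $j$. There are at most $2wT$ such tests. If $\sigma$ is local, one solo test for each timestamp suffices. □

## IV. Lower Bounds

### A. Hard Stores

Let $Q^a$ be the graph $Q$ with valuation $a$ and with its wildcards replaced by a fresh label. The matches of $Q$ in $Q^a$ are exactly the automorphisms of $Q$.

If $\sigma$ is local, the hard store is one copy of $Q^a$ with $a$ bad. Otherwise it consists of disjoint copies of $Q^a$ and $Q^b$, where $a$ and $b$ clash. By Definition 2, we can choose them so that

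- neither is bad, if $\sigma$ is generic and $p=0$;
- $b$ is not bad, if $\sigma$ is generic and $p>0$.

Each element of each copy has one record. Records $1,\dots,k$ form the first copy, and records $k+1,\dots,2k$ form the second. Let $K\in\{k,2k\}$ be the number of records. The static graph has at most $4k$ vertices.

Since $Q$ is connected, every instance uses exactly the records of one copy. Call a copy *alive* when all its records are. The store violates $\sigma$ if and only if

- (i) the two copies are alive at admissible times, or
- (ii) a copy with a bad valuation is alive at two admissible times, possibly equal.

Only the lifetimes will vary. The lifetime of record $u$ is determined by a parameter $z_u$ in a finite set $Z_u$. Let $Z=\prod_uZ_u$, and let $\mathcal E\subseteq Z$ be the set of parameters for which $\sigma$ is violated. For $\kappa:Z\to\mathbb R$, write $\kappa(\mathcal E)=\sum_{z\in\mathcal E}\kappa(z)$ and

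$$\|\kappa\|=\max_{\phi_u:Z_u\to[-1,1]}\Big|\sum_{z\in Z}\kappa(z)\prod_{u=1}^K\phi_u(z_u)\Big|.$$

The next lemma adapts the discrepancy method of communication complexity to GFDs.

**Lemma 3:** *If $\kappa\ge0$ on $\mathcal E$, then every translation that is correct on the hard stores satisfies $\kappa(\mathcal E)\le2\,(4k)!\,\|\kappa\|\,|\Gamma|$.*

*Proof:* The vertices, edges and labels of the static graph do not depend on $z$. So each GFD has a fixed set of at most $(4k)!$ matches.

Fix a GFD $X'\to Y'$ and one of its matches. Each literal compares two values $x,y$, and each value is constant or depends on a single $z_u$. Assign independent uniform signs $\varepsilon(x)$ to the values, and assign $0$ to a missing value. The indicator of the literal is then $\mathbb E[\varepsilon(x)\varepsilon(y)]$.

Use independent signs for different literals, and group the factors by record. This writes the indicator of any conjunction as an average of products $\prod_u\phi_u(z_u)$ with $|\phi_u|\le1$.

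The indicator that the match violates the GFD is $f=\mathbf 1[X']-\mathbf 1[X'\cup Y']$. Hence $\sum_z\kappa(z)f(z)\le2\|\kappa\|$. Now add the functions $f$ over all GFDs and matches. By correctness, the sum is at least $1$ on $\mathcal E$ and is $0$ elsewhere. Since $\kappa\ge0$ on $\mathcal E$, the lemma follows. □

### B. Tree Kernels

We need a function with large mass on $\mathcal E$ and small norm. We use a theorem of M. Riesz [4]; see [5] for the sharp constant.

> For $1<\nu<\infty$, convolution with the sequence that equals $1/d$ for $d\ne0$, and $0$ for $d=0$, is a bounded operator on $\ell^\nu(\mathbb Z)$.

Let $C_\nu$ be its norm on complex sequences. For an integer $M\ge1$, define

$$\psi_M(0)=1,\qquad\psi_M(d)=\frac{\max\{0,\,1-|d|/M\}}{d}\quad(d\ne0).$$

Then $\psi_M(d)\ge0$ for $d\ge0$, and

$$\sum_{d=0}^{M-1}\psi_M(d)=1+\frac12+\dots+\frac1M=\Theta(\lambda(M)).\tag{1}$$

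Take a tree on $\{1,\dots,K\}$ with root $1$. Give each $v\ne1$, with parent $\bar v$, an integer *shift* $c_v$ and a *width* $M_v$. For $z\in\mathbb Z^K$, set

$$d_v=z_{\bar v}+c_v-z_v,\qquad\kappa(z)=\prod_{v\ne1}\psi_{M_v}(d_v).$$

**Lemma 4:** *There is a constant $C$, depending only on $K$, such that all finitely supported functions $\phi_1,\dots,\phi_K$ on $\mathbb Z$ satisfy*

$$\Big|\sum_z\kappa(z)\prod_u\phi_u(z_u)\Big|\le C\prod_u\|\phi_u\|_K.$$

*In particular, the restriction of $\kappa$ to $[1,T]^K$ has $\|\kappa\|\le CT$.*

*Proof:* The Fejér kernel is a probability density, so $\max\{0,1-|d|/M\}$ is an average of characters $e^{\mathrm id\theta}$. Multiplying a convolution kernel by a character conjugates its operator by an isometry of $\ell^\nu$. Thus convolution with $\psi_M$ has norm at most $1+C_\nu$, for every $M$.

Starting from the leaves, define

$$F_u(x)=\phi_u(x)\prod_{v:\ \bar v=u}(\psi_{M_v}*F_v)(x+c_v).$$

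The sum to be bounded is $\sum_xF_1(x)$. Let $m_u$ be the number of vertices in the subtree of $u$. For $v\ne1$ we have $1<K/m_v<\infty$. Since $m_u=1+\sum_{\bar v=u}m_v$, Hölder's inequality gives

$$\|F_u\|_{K/m_u}\le\|\phi_u\|_K\prod_{v:\ \bar v=u}(1+C_{K/m_v})\,\|F_v\|_{K/m_v}.$$

By induction, $\|F_1\|_1\le C\prod_u\|\phi_u\|_K$. Finally, a function on $[1,T]$ that is bounded by $1$ has $\ell^K$ norm at most $T^{1/K}$. □

### C. Lower Bounds in Theorem 1

Let $Z_u=[1,T]$. Record $u$ has a fixed *length* $\ell_u\le D$, and its lifetime is $[z_u,z_u+\ell_u-1]\cap[1,T]$. We use three trees. Tree L is for local TGFDs. Trees S (a star) and W (a double star) are for the other two classes. In each tree, record $1$ is the root and has length $1$. Table I specifies the other records.

**TABLE I: Lengths and kernels for the hard stores**

| Tree | Records $v$ | Length | Parent | Shift | Width |
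|---|---|---|---|---|---|
| L, S, W | $2,\dots,k$ | $D$ | $1$ | $0$ | $\lceil D/4\rceil$ |
| S | $k+1$ | $D'$ | $1$ | $q$ | $\lceil D'/4\rceil$ |
| S | $k+2,\dots,2k$ | $D$ | $1$ | $q$ | $\lceil D/4\rceil$ |
| W | $k+1$ | $1$ | $1$ | $q$ | $w$ |
| W | $k+2,\dots,2k$ | $D$ | $k+1$ | $0$ | $\lceil D/4\rceil$ |

**The violations.** In L we have $p=0$, so the store violates $\sigma$ exactly when its copy is alive at some time.

In S and W, case (ii) cannot occur. The first copy is alive at most once, and either $p>0$ or $a$ is not bad. If $\sigma$ is generic, $b$ is not bad. If $\sigma$ is exclusive, the second copy lives for at most $D'\le p$ consecutive timestamps, no two of which are admissible. So $\mathcal E$ is described by (i).

**The kernel is nonnegative on $\mathcal E$.** Let $z\in\mathcal E$. The first copy can be alive only at $z_1$, so $z_v\le z_1$ for $v\le k$. In S and W, the second copy is alive at some $j\le z_1+q$. In S this gives $z_v\le z_1+q$ for all $v>k$. In W it gives $z_{k+1}=j\le z_1+q$, and $z_v\le z_{k+1}$ for $v>k+1$. In every case all $d_v$ are nonnegative, so $\kappa(z)\ge0$.

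**The kernel has large mass on $\mathcal E$.** Choose $z_1\in[\lceil T/4\rceil,T-q]$. Since $q\le T/2$, there are at least $T/4$ choices. Choose also $d_v\in[0,M_v-1]$ for every $v\ne1$. These choices determine $z$.

In W, we have $z_{k+1}\in[z_1+p,z_1+q]$. Every other width in Table I is at most $\lceil T/4\rceil$, so $z\in[1,T]^K$ in all three trees. Each of these other widths is also at most the length of its record. Hence the first copy is alive at $z_1$. The second copy is alive at $z_1+q$ in S and at $z_{k+1}$ in W. Thus $z\in\mathcal E$, and (1) gives

$$\kappa(\mathcal E)=\Omega\Big(T\prod_{v\ne1}\lambda(M_v)\Big).\tag{2}$$

By Lemmas 3 and 4, $|\Gamma|=\Omega(\prod_{v\ne1}\lambda(M_v))$. Since $\lambda(\lceil n/4\rceil)=\Theta(\lambda(n))$, the trees L, S and W give, respectively,

$$\Omega\big(\lambda(D)^{k-1}\big),\qquad\Omega\big(\lambda(D)^{2k-2}\lambda(D')\big),\qquad\Omega\big(\lambda(D)^{2k-2}\lambda(w)\big).$$

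The larger of the last two is $\Omega(\lambda(D)^{2k-2}\lambda(wD'))$. This completes the proof of Theorem 1. □

### D. Lower Bounds in Theorem 2

**Lemma 5:** *There is a function $\eta$ on pairs of subsets of $[1,T]$ such that (a) $\eta(I,J)=0$ if $|I\cap J|\ge2$; (b) $\eta(I,J)=3^{1-T}$ if $|I\cap J|=1$; and (c) $\|\eta\|\le9/2$.*

*Proof:* Identify sets with their indicator vectors. Define matrices indexed by $\{0,1\}$, and the function $\eta$, by

$$P=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad N=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\eta(I,J)=\sum_{t=1}^TN_{I_tJ_t}\prod_{s\ne t}P_{I_sJ_s}.$$

Properties (a) and (b) follow from $P_{11}=0$.

For (c), give $\{0,1\}$ the probabilities $(2/3,1/3)$. The constant function $1$ and $\chi=(-1/\sqrt2,\sqrt2)$ form an orthonormal basis. In this basis, the bilinear form of $P$ is $\mathrm{diag}(1,-1/2)$ and that of $N$ is $\mathrm{diag}(0,9/2)$.

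The bilinear form of $\eta$ is therefore diagonal in the orthonormal product basis $\chi_U(I)=\prod_{t\in U}\chi(I_t)$, where $U\subseteq[1,T]$. Its entry at $U$ is $\frac92|U|(-\frac12)^{|U|-1}$, which has absolute value at most $9/2$. A function bounded by $1$ has $L^2$ norm at most $1$, so (c) follows from the Cauchy–Schwarz inequality. □

For each $t$, exactly $3^{T-1}$ pairs have $I\cap J=\{t\}$. By (b), their total mass is $1$.

In each copy of the hard store, let two records range over all nonempty lifetimes. This is possible because $k\ge2$. Give every other record the lifetime $[1,T]$. Omitting the empty set does not increase the norm of $\eta$.

If $\sigma$ is local, take $\kappa=\eta$. The set $\mathcal E$ consists of the intersecting pairs, so $\kappa\ge0$ on $\mathcal E$ and $\kappa(\mathcal E)=T$.

Otherwise take $\kappa=\eta(I,J)\,\eta(I',J')$, with one factor for each copy. Then $\|\kappa\|\le81/4$. Wherever $\kappa\ne0$, each copy is alive at most once. Case (ii) is then impossible, because either $p>0$ or neither valuation is bad. So the points of $\mathcal E$ with $\kappa\ne0$ are those with $I\cap J=\{i\}$ and $I'\cap J'=\{j\}$ for admissible $i,j$. The function $\kappa$ is positive at these points, and each ordered pair $(i,j)$ contributes mass $1$. Thus $\kappa(\mathcal E)\ge w(T-q)\ge wT/2$.

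In both cases, Lemma 3 completes the proof of Theorem 2. □

## V. Application: Intersection Joins

The $K$-way *intersection join* accepts intervals $I_1,\dots,I_K\subseteq[1,T]$ if they have a common point. Abo Khamis et al. [3] rewrite it as a union of $K!$ equi-joins, replacing each interval by polylogarithmically many rows. We bound how far such replication can reduce the number of joins.

An *equi-join with replication $r$* has one relation for each position $u$, and maps an interval in that position to at most $r$ rows of the relation. Its condition is a conjunction of equalities between columns of different relations. It accepts $(I_1,\dots,I_K)$ if some choice of one row for each interval satisfies the condition. Let $g_K(T,r)$ be the least number of such joins whose union accepts exactly the intersecting tuples.

**Theorem 3:** *Fix $K\ge2$. For all integers $T,r\ge1$,*

$$g_K(T,r)=\Omega\big(\lambda(T)^{K-1}/r^{K/2}\big).$$

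*The bound is tight if $r=1$, and also if $K$ is even and $r\le\lambda(T)$. A bounded number of joins requires $r=\Omega(\lambda(T)^{2-2/K})$, and $K!$ joins suffice for $r=4\lambda(T)^2$.*

*Proof:* For the lower bound, use tree L with $K$ records, $D=T$ and $q=0$. Here $\mathcal E$ is the set of parameters whose intervals intersect. As before, $\kappa\ge0$ on $\mathcal E$, and (2) gives $\kappa(\mathcal E)=\Omega(T\lambda(T)^{K-1})$.

Consider one join. Merge the equalities between each two relations into a single equality of composite keys. A row then amounts to a tuple of $K-1$ keys, and we discard duplicate rows of the same interval. Take an independent uniform sign $\varepsilon_{\{u,v\}}(x)$ for each pair of relations and each key $x$. Set

$$\phi_u(z_u)=\sum_{\text{rows }\rho\text{ of }I_u}\ \prod_{v\ne u}\varepsilon_{\{u,v\}}(\rho_v),$$

where $\rho_v$ is the key that $\rho$ compares with relation $v$. Then $\mu(z)=\mathbb E\prod_u\phi_u(z_u)$ counts the choices of rows that satisfy the join.

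Each $\phi_u(z_u)$ is a sum of at most $r$ distinct monomials of degree $K-1$, so its second moment is at most $r$. Bonami's inequality [6, Theorem 9.21] states that a polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $(\mathbb E|f|^K)^{1/K}\le(K-1)^{d/2}(\mathbb Ef^2)^{1/2}$. Hence $\mathbb E\|\phi_u\|_K^K=O(Tr^{K/2})$. Lemma 4 and Hölder's inequality give

$$\sum_z\kappa(z)\mu(z)\le C\,\mathbb E\prod_u\|\phi_u\|_K\le C\prod_u\big(\mathbb E\|\phi_u\|_K^K\big)^{1/K}=O(Tr^{K/2}).$$

The sum of $\mu$ over all joins is at least $1$ on $\mathcal E$ and is $0$ elsewhere. The lower bound follows.

For the upper bounds, we use the chain formulation of [3, Lemma 4.3]. If the intervals intersect, they all contain the largest start point, and their maximal blocks around that point are nested. So they intersect if and only if, for some ordering of the positions and some slots $\tau_2,\dots,\tau_K$,

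$$B_1\subseteq B_2\subseteq\dots\subseteq B_K.$$

Here $B_1=\{\min I_1\}$, and $B_j$ is the block of $I_j$ in slot $\tau_j$.

For $j<K$, relation $j$ supplies the row $(B_j,B_j^+)$, where $B_j^+$ is the block containing $B_j$ at the level of $\tau_{j+1}$. Relation $K$ supplies $B_K$. No row is supplied if a required block does not exist. The condition is $B_j^+=B_{j+1}$ for all $j<K$.

Split the $2\lambda(T)$ values of $\tau_j$ into groups of size at most $r_j$, and put $r_1=r_{K+1}=1$. Use one join for each ordering and each choice of groups, and include the rows for all slots in those groups. Any accepted tuple still has a chain of blocks, so it intersects. There are $K!\prod_{j=2}^K\lceil2\lambda(T)/r_j\rceil$ joins, and relation $j$ has replication at most $r_jr_{j+1}$.

Taking $r_j=r$ for even $j\le K$ and $r_j=1$ for odd $j$ gives both tightness claims. Taking $r_2=\dots=r_K=2\lambda(T)$ gives the last claim. □

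## VI. Related Work

**Graph Dependencies.** GFDs are due to Fan, Wu and Xu [2]. Our question comes from the comparison of TGFDs with GFDs in [1]. Dumbrava et al. [7] compare the expressive power of static graph constraint languages, whereas we measure the size of a translation. Dependencies with arithmetic and order comparisons [8] can test membership in a period directly, so our lower bounds do not apply to them.

**Joins over Intervals.** Abo Khamis et al. [3] relate intersection joins to unions of equi-joins up to polylogarithmic factors. Tziavelis et al. [9] use recursive partitioning for inequality and band joins. Our upper bounds adapt this technique to two matches and a window, and Lemma 2 is standard. We know of no earlier tight bound on the number of equi-joins for three or more intervals. Theorem 3 concerns rewritings that preserve the joining tuples, and is not a lower bound on running time.

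**Covers by Equalities.** For two records, our problem is essentially to cover a matrix by "blocky" matrices. This measure was defined by Pitassi, Shirley and Shraibman [10], is studied further in [11], and is related to Alon's covers of graphs by equivalence relations [12]. The bounded norm of equality, which underlies Lemma 3, is a standard fact in that area [13]. The use of the Hilbert kernel for a single order comparison is classical [14]; see [15] for the discrepancy of Greater-Than. The logarithmic bound for one comparison is thus known. Our proofs handle $2k$ records with arbitrary equalities among all of them, and show that the logarithmic costs multiply even when the comparisons share a timestamp.

## VII. Conclusion

For fixed pattern size, $T\ge2q$ and attributes computed record by record, we determined how many GFDs are needed to express a TGFD. A generic TGFD has logarithmic cost in its window width on snapshots, and cost $\Theta(\log^{2k-1}T)$ on validity periods. If its pattern has an edge, it has cost $\Theta(wT)$ on arbitrary sets of timestamps.

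The hidden constants grow quickly with $k$, and their true growth remains open. Other next steps are to determine how much several TGFDs can save by sharing rules, and to complete the trade-off of Theorem 3 for odd $K$ and for larger replication.
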